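\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\bar s}

\begin{document}

\title{What Does Today's Portfolio Reveal about\\ a Future Switch of Preferences?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor in a Black--Scholes market foresees that an independent, uninsurable life event may raise her constant relative risk aversion before her horizon $T$. Her objective involves the event only through whether it has occurred by $T$. We ask what can be inferred from her optimal stock share today, as a function of wealth. Assume that the volatility is known and that the event's hazard rate is piecewise Lipschitz and positive at $T$. We show that this one function, given on any interval of wealth levels, determines the stock drift she believes in, both of her risk aversions, and her horizon. It also determines the entire hazard curve on $[0,T]$ among curves that are analytic at the single date $T$. More generally, two distinct curves can produce the same function only if they cross infinitely often as $t\uparrow T$. The proof uses the large-wealth expansion of the portfolio, which always diverges. The growth rate of its coefficients gives the horizon. For two hazard curves that agree near $T$, the growth rate of the difference of the coefficients gives the last date at which the curves differ.
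\end{abstract}

\section{Introduction}\label{sec:intro}

A life event that would make an investor more risk averse affects her trading before it takes place. Huang, Ignat, Pirvu, and Vafadar \cite{HIPV} study this effect in a Black--Scholes market. Terminal wealth at time $T$ is evaluated with relative risk aversion $\gamma_2$ if an independent exponential time $\theta$ has arrived, and with $\gamma_1<\gamma_2$ otherwise. They show that the pre-event Hamilton--Jacobi--Bellman (HJB) equation stays nonlinear after passing to the dual, and they construct the optimal strategy from its solution.

This paper reads their model in the opposite direction. We let $\theta$ have a time-dependent hazard rate $\lambda(t)$, and suppose that an observer knows the proportion $\pi(0,x)$ that the investor would put in the stock \emph{today} at wealth $x$. Can the observer tell \emph{when} she expects the event to happen?

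There are reasons to expect a negative answer. With a fixed risk aversion $\gamma$, the portfolio reveals only the ratio $\mu/\gamma$ of the drift to the risk aversion, and nothing about $T$. With a switch, the objective depends on $\theta$ only through the event $\{\theta\le T\}$. If this event were insurable at a fair price, or were disclosed only at $T$, the dual problem would be linear and $\pi(0,\cdot)$ would depend on $\lambda$ only through the number $\P(\theta\le T)$; see Remark~\ref{rem:linear}.

We find that the nonlinear term identified in \cite{HIPV} retains the timing. Suppose that the volatility is known, that $0<\gamma_1<\gamma_2$, and that $\lambda$ is piecewise Lipschitz with $\lambda(T-)>0$. Then $\pi(0,\cdot)$, on any interval of wealth levels, determines $\mu$, $\gamma_1$, $\gamma_2$, and $T$. Moreover, two hazard curves with the same $\pi(0,\cdot)$ coincide on all of $[0,T]$, unless they cross infinitely often as $t\uparrow T$; see Theorem~\ref{thm:main}, our main result. In particular, $\lambda$ is identified among curves that are analytic at $T$. This class contains constant, piecewise constant, and Gompertz--Makeham hazard rates, and imposes no further restriction away from $T$. The same conclusions follow from an arbitrarily short initial piece of one wealth trajectory (Corollary~\ref{cor:path}).

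The difficulty is that the unknown is a function of time, while the datum is a single function of wealth. To link the two, we expand $1/\pi(0,x)$ in powers of $x^{-(\gamma_2-\gamma_1)}$ as $x\to\infty$. In a rescaled time-to-horizon $s$, the $j$-th coefficient grows at the rate $j(j-1)$. It is fed mainly by the preceding coefficient, whose rate is smaller by $2(j-1)$. The hazard at time $s$ therefore enters with the weight $e^{-2(j-1)s}$, and the high-order coefficients sample a Laplace transform. To make this rigorous, we must exclude cancellations in a nonlinear recursion whose terms can have both signs. We do so by proving positivity for a short time (Lemma~\ref{lem:short}), and then showing that the normalized coefficients never drop exponentially from one order to the next (Lemma~\ref{lem:ratio}).

Our question belongs to the inverse investment literature started by Black \cite{Black}. Cox and Leland \cite{CL}, He and Huang \cite{HH}, and Cox, Hobson, and Ob\l\'oj \cite{CHO} infer preferences from policies given at all dates and wealth levels, and Cao, Wu, and Xu \cite{CWX} also infer time preferences from an optimal policy. Dybvig and Rogers \cite{DR} recover preferences from one realization observed over time. K\"allblad \cite{Kallblad} connects Black's problem to forward criteria, and the recent preprint \cite{Inv26} recovers a utility function from a value function. For parabolic equations, Lin and Lin \cite{LL} recover a spatial diffusivity from one sufficiently late final state, while Alberola, Aroua, and Caro \cite{AAC} recover a potential from the whole initial-to-final map. We know of no earlier result that recovers the law of a future random time from a portfolio rule at one date. In its logic, our argument is closest to the local Borg--Marchenko theorem of Simon \cite{Simon} and Gesztesy and Simon \cite{GS}, where the exponential closeness of two Weyl functions measures how far two potentials agree. Concerning the direct problem, smoothness of the value function for $\gamma_2<1$ and H\"older continuous $\lambda$ is covered by Federico, Gassiat, and Gozzi \cite{FGG}. We need finer information, and give a separate construction for all $0<\gamma_1<\gamma_2$.

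Two limitations should be kept in mind. We do not know whether the exceptional case of infinitely many crossings can occur. Also, our results concern exact data, and we prove no stability under noise.

Section~\ref{sec:model} sets up the model and reduces it to one parabolic equation. Section~\ref{sec:expansion} studies the large-wealth expansion of its solution. Section~\ref{sec:main} verifies optimality and proves the identification theorem. Appendix~\ref{app} constructs the solution.

\section{The Model}\label{sec:model}

Fix a volatility $\sigma>0$, known to the observer. All other parameters are unknown.

\begin{definition}\label{def:profile}
A \emph{profile} is a tuple $(\mu,\gamma_1,\gamma_2,T,\lambda)$, where $\mu,T>0$, $0<\gamma_1<\gamma_2$, and $\lambda:[0,T]\to[0,\infty)$ is piecewise Lipschitz (with finitely many pieces) and satisfies $\lambda(T-)>0$. Hazard curves that agree a.e.\ are regarded as equal.

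Two curves $\lambda,\tilde\lambda$ are \emph{ordered near $T$} if one dominates the other on some interval $(T-\eps,T)$. A curve is \emph{analytic at $T$} if, on some such interval, it is the sum of a convergent power series in $T-t$.
\end{definition}

Any two curves that are analytic at $T$ are ordered near $T$.

Given a profile, let $W$ be a Brownian motion and $\theta$ an independent random time with
\[
\P(\theta>t)=\exp\Big(-\int_0^t\lambda(r)\,dr\Big),\qquad t\in[0,T].
\]
Put $I_t:=1+1_{\{\theta\le t\}}$, and use the usual augmentation of the filtration generated by $(W,I)$. The interest rate is zero and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$. A progressively measurable $\zeta$ with $\int_0^T\zeta_t^2dt<\infty$ a.s.\ is called admissible, and generates the wealth $dX^\zeta_t=X^\zeta_t\zeta_t\,dS_t/S_t$. The investor's value function is
\begin{equation}\label{v}
v(t,x,i):=\sup_\zeta\E^{t,x,i}\big[U(X^\zeta_T,I_T)\big],\qquad U(x,i):=\frac{x^{1-\gamma_i}}{1-\gamma_i},
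\end{equation}
where $U(x,i):=\log x$ if $\gamma_i=1$. The model of \cite{HIPV} is the case of constant $\lambda$ and $\gamma_2<1$.

\subsection{The Hamilton--Jacobi--Bellman Equations}

Set $\xi:=\mu^2/(2\sigma^2)$. The HJB equation for $v(\cdot,\cdot,i)$ is
\[
v_t-\xi\frac{v_x^2}{v_{xx}}+\lambda(t)\big(v(t,x,2)-v\big)=0.
\]
Formal differentiation in $x$ shows that the marginal values $M_i:=v_x(\cdot,\cdot,i)$ should solve
\begin{equation}\label{M}
\partial_tM_i+\mu\pi_ix\,\partial_xM_i+\tfrac12\sigma^2\pi_i^2x^2\partial_{xx}M_i+\lambda(M_2-M_i)=0,\qquad
\pi_i:=-\frac{\mu M_i}{\sigma^2x\,\partial_xM_i},
\end{equation}
with $M_i(T,x)=x^{-\gamma_i}$. Proposition~\ref{prop:verify} will verify optimality directly from \eqref{M}. For $i=2$, we have Merton's solution\footnote{The time factor in \eqref{M2}, which can be checked by substitution, differs from the one displayed in \cite{HIPV}. Our proofs do not rely on the results of \cite{HIPV}.}
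\begin{equation}\label{M2}
M_2(t,x)=x^{-\gamma_2}e^{\xi(1/\gamma_2-1)(T-t)},\qquad \pi_2=\frac{\mu}{\sigma^2\gamma_2}.
\end{equation}

\subsection{The Pre-Event Marginal Value}

Introduce
\[
\delta:=\gamma_2-\gamma_1,\quad \alpha:=\frac\delta{\gamma_1},\quad \nu:=\frac1\delta,\quad c:=\xi\alpha^2,\quad \bs:=cT,\quad \Lambda(t):=\int_t^T\lambda(r)\,dr,
\]
and the variables $s:=c(T-t)$ and $z:=\delta\log x+(\nu-1)s$. We look for $M_1$ in the form
\begin{equation}\label{M1}
M_1(t,x)=x^{-\gamma_1}\exp\big\{\xi(1/\gamma_1-1)(T-t)-\Lambda(t)+u(s,z)\big\}.
\end{equation}
The pre-event portfolio rule is then
\begin{equation}\label{pi}
\pi(t,x):=\pi_1(t,x)=\frac{\mu}{\sigma^2\big(\gamma_1-\delta u_z(s,z)\big)}.
\end{equation}
Define
\begin{equation}\label{h}
\phi(p):=\frac p{1-\alpha p},\qquad h(s):=\frac{\lambda(t)}c\,e^{\Lambda(t)+(1/\gamma_2-1)s}.
\end{equation}
With $R:=1/(\gamma_1-\delta u_z)$, the equation \eqref{M} for $i=1$, divided by $M_1$, reads
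\[
c\big(u_s+(\nu-1)u_z\big)=\xi\big(R-1/\gamma_1+x\partial_xR\big)+\lambda M_2/M_1 .
\]
Since $\xi(R-1/\gamma_1)=c\nu\phi(u_z)$ and $\lambda M_2/M_1=che^{-z-u}$, it is equivalent to
\begin{equation}\label{PDE}
u_s=\big(\phi(u_z)\big)_z+\nu\phi(u_z)-(\nu-1)u_z+h(s)e^{-z-u},\qquad u(0,\cdot)=0.
\end{equation}
Today's rule is thus encoded in $u_z(\bs,\cdot)$, and the hazard curve in $h$. The latter can be converted back through
\begin{equation}\label{h to lambda}
e^{\Lambda(t)}=1+\int_0^{c(T-t)}h(r)e^{(1-1/\gamma_2)r}\,dr .
\end{equation}

\section{The Large-Wealth Expansion}\label{sec:expansion}

In this section, $\alpha,\nu,\bs>0$ are fixed, and $h:[0,\bs]\to[0,\infty)$ is piecewise Lipschitz with $h(0+)>0$. We write $H(s):=\int_0^sh(r)\,dr$. Objects attached to a second such function $\tilde h$ carry a tilde, and $\Delta$ denotes differences, as in $\Delta h=\tilde h-h$. Constants $C$ may change from line to line.

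Put $\eta:=-e^{-z}$ and $D:=\eta\partial_\eta$. If we substitute $u=-A$ in \eqref{PDE}, with a formal series $A=\sum_{j\ge1}a_j(s)\eta^j$, we get
\begin{equation}\label{formal}
A_s=(D-\nu)\phi(DA)+(\nu-1)DA+h\eta e^A,\qquad A|_{s=0}=0.
\end{equation}
That is, $a_1=H$ and, for $j\ge2$, $a_j(0)=0$ and
\begin{equation}\label{rec}
a_j'=j(j-1)a_j+(j-\nu)\sum_{k\ge2}\alpha^{k-1}\!\!\sum_{i_1+\dots+i_k=j}\ \prod_{r=1}^k i_ra_{i_r}
+h\sum_{k\ge1}\frac1{k!}\sum_{i_1+\dots+i_k=j-1}\ \prod_{r=1}^ka_{i_r},
\end{equation}
where all $i_r\ge1$. This triangular system defines Lipschitz functions $a_j$ on $[0,\bs]$. They describe an actual solution, in the following sense.

\begin{theorem}\label{thm:u}
There is a function $u$, continuous on $[0,\bs]\times\R$ together with all its $z$-derivatives, that solves \eqref{PDE} classically between the jump times of $h$ and has the following properties:
\begin{itemize}
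\item[(i)] $-1\le u_z\le0$ and $0\le u\le C+\max\{-z,0\}$.
\item[(ii)] $u(\bs,\cdot)$ is real analytic, and $u_z(\bs,z)\to-1$ as $z\to-\infty$.
\item[(iii)] For each $J\in\N$, as $z\to\infty$,
\[
u_z(\bs,z)=\sum_{j=1}^Jja_j(\bs)(-e^{-z})^j+O\big(e^{-(J+1)z}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

It remains to extract $\bs$ and $h$ from the numbers $a_j(\bs)$. We remove the linear growth in \eqref{rec} by setting
\[
b_j(s):=e^{-j(j-1)s}a_j(s),\qquad B_j:=\max_{[0,\bs]}|b_j| .
\]

\subsection{Positivity for a Short Time}

The factor $j-\nu$ in \eqref{rec} is negative for $j<\nu$. The next lemma shows that this does no harm on a short time interval that is the same for all $j$.

\begin{lemma}\label{lem:short}
Suppose that $0<h_0\le h\le\tilde h\le h_1$ a.e.\ on $[0,s_1]$, where $s_1>0$. There is $s_*\in(0,s_1]$ such that the following hold a.e.\ on $[0,s_*]$:
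\begin{itemize}
\item[(i)] $\tilde a_j(s)\ge a_j(s)\ge\frac12(h_0s)^j/j!$ for all $j\ge1$.
\item[(ii)] $b_j'\ge h\,e^{-2(j-1)s}b_{j-1}$ and $(\Delta b_j)'\ge\Delta h\,e^{-2(j-1)s}\,\tilde b_{j-1}$ for all $j>\lceil\nu\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
First consider the finitely many $j\le\lceil\nu\rceil$. Let $N:=e^{-A}=1+\sum_jN_j\eta^j$. By \eqref{formal},
\[
N_s=-N\big[(D-\nu)\phi(DA)+(\nu-1)DA\big]-h\eta,\qquad DA=-DN/N .
\]
Hence $N_1=-H$, and $N_j'=j(j-1)N_j+P_j(N_1,\dots,N_{j-1})$ for $j\ge2$. The polynomial $P_j$ does not involve $h$, and is homogeneous of weight $j$ when $N_i$ is given weight $i$. Since $H\le h_1s$ and $\Delta H$ is nonnegative and nondecreasing on $[0,s_1]$, induction gives there
\[
|N_j(s)|+|\tilde N_j(s)|\le Cs^{j+1},\qquad |\Delta N_j(s)|\le Cs^j\Delta H(s),\qquad 2\le j\le\lceil\nu\rceil .
\]
As $A=-\log N$, the difference $a_j-H^j/j$ is a polynomial of weight $j$, each of whose monomials contains some $N_i$ with $i\ge2$. Therefore
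\[
a_j\ge\frac{(h_0s)^j}j-Cs^{j+1},\qquad
\Delta a_j\ge\frac{\tilde H^j-H^j}j-Cs^j\Delta H\ge\big((h_0s)^{j-1}-Cs^j\big)\Delta H .
\]
This proves (i) for $j\le\lceil\nu\rceil$ if $s_*$ is small.

For $j>\lceil\nu\rceil$, \eqref{rec} expresses $a_j'-j(j-1)a_j$ as $ha_{j-1}$ plus a polynomial in $h,a_1,\dots,a_{j-1}$ with nonnegative coefficients. If (i) holds for all smaller indices, then on $[0,s_*]$
\[
a_j'-j(j-1)a_j\ge ha_{j-1},\qquad (\Delta a_j)'-j(j-1)\Delta a_j\ge\Delta h\,\tilde a_{j-1}.
\]
These inequalities are (ii), and integrating them gives (i) for $j$.
\end{proof}

Since $h(0+)>0$, the lemma always applies with $\tilde h=h$. We fix the corresponding $h_0$ and $s_*$ for the next subsection.

\subsection{Growth of the Coefficients}

Each term of the two sums in \eqref{rec} corresponds to a composition of $j$ into at least two parts, if we count the factor $h$ as a part equal to $1$. For $1\le q\le j-1$, let $\Sigma_{j,q}$ be $e^{-j(j-1)s}$ times the sum of the terms whose largest part is $j-q$. Then $b_j'=\sum_{q=1}^{j-1}\Sigma_{j,q}$, and for $j\ge3$
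\begin{equation}\label{Sigma1}
\Sigma_{j,1}=\big[h+2\alpha(j-\nu)(j-1)H\big]e^{-2(j-1)s}\,b_{j-1}.
\end{equation}

\begin{lemma}\label{lem:crude}
All $B_j$ are positive, and $\log B_j=O(j\log j)$. Moreover, with $C$ independent of $j$, $q$, and $s$,
\begin{equation}\label{Sigma}
|\Sigma_{j,q}(s)|\le j^{Cq}B_{j-q}\exp\big(-sq\max\{j,\,2(j-q)\}\big).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:short}(i) gives $B_j>0$, and also $B_j\ge b_j(1/j)\ge j^{-3j}$ for large $j$.

Consider a composition $(i_r)$ that occurs in $\Sigma_{j,q}$. Deleting one largest part, which we may take to be different from the part representing $h$, leaves a composition of $q$. Thus $\Sigma_{j,q}$ has at most $2(q+1)2^{q-1}\le4^q$ terms. Each has a numerical coefficient of size at most $(1+\nu)j^2\,2^q(1+\alpha)^q$. The absolute values of these coefficients therefore add up to at most $C_1^qj^2$, where $C_1$ depends only on $\alpha$ and $\nu$. When written through the $b_i$, the term acquires the factor $\exp(-s(j^2-\sum i_r^2))$. Since $\sum i_r^2$ is at most $j(j-q)$ and at most $(j-q)^2+q^2$,
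\begin{equation}\label{gap}
j^2-\sum i_r^2\ge q\max\{j,\,2(j-q)\}.
\end{equation}

We claim that $B_j\le L^jj^{Lj}$ for all $j$, for a large $L\ge\max\{4,B_1,\sup h\}$. Put $\Gamma:=\max\{2,j/q\}$. All parts other than the deleted one are at most $j/\Gamma$, so $\prod i_r^{i_r}\le j^j\Gamma^{-q}$. Also $\Gamma^q\ge2^q$ and $\Gamma^q\ge(j/q)2^{q-1}\ge j$, so $\Gamma^{-q}\le(2^qj)^{-1/2}$. If the claim holds below $j$, then
\[
B_j\le\bs\,L^jj^{Lj}\sum_{q\ge1}C_1^qj^2(2^qj)^{-L/2}\le L^jj^{Lj},
\]
provided $L$ is large, independently of $j$. This proves the claim. It also shows that the factors corresponding to the remaining parts have a product of size at most $(Lj^L)^q$. Together with \eqref{gap}, this gives \eqref{Sigma}.
\end{proof}

These bounds still allow an individual $B_j$ to be far smaller than its predecessors, in which case $\Sigma_{j+1,1}$ need not be the dominant term. We now exclude this.

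\begin{lemma}\label{lem:ratio}
For $j\ge2$, let $\rho_j$ be the least $\rho\ge0$ such that $B_{j-q}\le e^{q\rho}B_j$ for all $1\le q<j$. Then $\rho_j=o(j)$.
\end{lemma}

\begin{proof}
{\bf Step 1:} We show that, for all large $j$,
\begin{equation}\label{step}
\rho_j\le s_*j\quad\Longrightarrow\quad\rho_{j+1}\le\rho_j+2j^{2/3}.
\end{equation}
Put $\tau:=(\rho_j+j^{2/3})/(2j)$, so that $\tau+1/j\le s_*$ for large $j$. Let $s\ge\tau$. If $q\le\sqrt j$, then \eqref{Sigma} gives
\[
|\Sigma_{j,q}(s)|\le B_j\exp\big(q[C\log j+\rho_j-2(j-\sqrt j)\tau]\big)
\le B_j\exp\big(q[C\log j-j^{2/3}+2s_*\sqrt j]\big).
\]
If $q>\sqrt j$, we use instead $B_{j-q}\le j^{Cj}B_j$, from Lemma~\ref{lem:crude}, and get
\[
|\Sigma_{j,q}(s)|\le B_j\exp\big(Cj\log j-\tau j^{3/2}\big)\le B_j\exp\big(Cj\log j-\tfrac12j^{7/6}\big).
\]
Both bounds are at most $B_je^{-\sqrt j}$ for large $j$. Hence $\int_\tau^{\bs}|b_j'|\,ds\le B_j/2$. By Lemma~\ref{lem:short}, $b_j$ is nonnegative and nondecreasing on $[0,s_*]$. It follows that $B_j\le b_j(\tau)+B_j/2$, and so $b_j\ge B_j/2$ on $[\tau,s_*]$. Lemma~\ref{lem:short}(ii) now yields
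\[
B_{j+1}\ge h_0\int_\tau^{\tau+1/j}e^{-2js}b_j(s)\,ds\ge\frac{h_0}{2j}e^{-2j\tau-2}B_j\ge e^{-\rho_j-2j^{2/3}}B_j,
\]
which implies \eqref{step}.

{\bf Step 2:} For large $n$, we find a nearby index from which to iterate \eqref{step}. Let $k$ maximize $B_i\exp(in^{9/10})$ over $1\le i\le n$; this is the maximal-term device of Wiman--Valiron theory. Then
\[
\exp\big((n-k)n^{9/10}\big)\le B_k/B_n\le n^{Cn},
\]
so $n-k\le Cn^{1/10}\log n$, and in particular $k\ge n/2$. Maximality also gives $\rho_k\le n^{9/10}$. By induction using \eqref{step},
\[
\rho_j\le n^{9/10}+2(j-k)n^{2/3}\le2n^{9/10}\le s_*j,\qquad k\le j\le n .
\]
Thus $\rho_n\le2n^{9/10}$.
\end{proof}

\begin{proposition}\label{prop:freeze}
Fix $\eps\in(0,\bs]$. As $j\to\infty$, uniformly in $s\in[\eps,\bs]$,
\begin{align}
|b_j'(s)|&\le B_{j-1}e^{-2j\eps+o(j)},& |b_j'(s)-\Sigma_{j,1}(s)|&\le B_{j-1}e^{-4j\eps+o(j)},\label{f1}\\
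|b_j(s)-b_j(\eps)|&\le B_je^{-2j\eps+o(j)},& b_j(s)/B_j&\to1 .\label{f2}
\end{align}
In particular, $a_j(\bs)>0$ for large $j$, and $\log a_j(\bs)=\bs j^2+O(j\log j)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ratio}, $j^{Cq}B_{j-q}\le B_{j-1}e^{q\,o(j)}$, with $o(j)$ independent of $q$. The quantity $q\max\{j,2(j-q)\}$ is at least $2j-2$, $4j-8$, and $6j-18$ for $q=1,2,3$, and at least $qj$ for $q\ge4$. Summing \eqref{Sigma} gives \eqref{f1}. Integrating, and using $B_{j-1}\le e^{o(j)}B_j$, gives the first part of \eqref{f2}. For the second part we may assume $\eps\le s_*$. Then $0\le b_j\le b_j(\eps)$ on $[0,\eps]$, so $b_j(\eps)\le B_j\le b_j(\eps)+o(B_j)$. The last assertion follows from Lemma~\ref{lem:crude}.
\end{proof}

\subsection{Comparing Two Hazard Curves}

The next lemma is a form of Mikusi\'nski's theorem on bounded moments \cite{Mik}. We include the short proof.

\begin{lemma}\label{lem:moments}
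Let $f$ be bounded and measurable on $[0,\bs]$, and not a.e.\ zero. Let $s_0$ be the largest $s$ such that $f=0$ a.e.\ on $[0,s]$. Then
\[
\limsup_{n\to\infty}\frac1n\log\Big|\int_0^{\bs}f(s)e^{-2ns}\,ds\Big|=-2s_0 .
\]
\end{lemma}

\begin{proof}
These integrals are the Taylor coefficients at $0$ of
\[
F(w):=\int_{s_0}^{\bs}\frac{f(s)\,ds}{1-we^{-2s}}=\frac12\int_{e^{2s_0}}^{e^{2\bs}}\frac{f(\frac12\log y)}{y-w}\,dy .
\]
The radius of convergence is at least $e^{2s_0}$. If it were larger, $F$ would extend holomorphically across an initial piece of the interval of integration. By Stieltjes inversion, $f$ would then vanish a.e.\ on some $[s_0,s_0+\eps]$, contrary to the choice of $s_0$.
\end{proof}

\begin{theorem}\label{thm:local}
Suppose that $h$ and $\tilde h$ are not a.e.\ equal. Let $s_0\in[0,\bs)$ be the largest $s$ such that $h=\tilde h$ a.e.\ on $[0,s]$, and put
\[
\ell:=\limsup_{j\to\infty}\frac1{2j}\log\frac{|\tilde a_j(\bs)-a_j(\bs)|}{a_{j-1}(\bs)} .
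\]
\begin{itemize}
\item[(i)] If $s_0>0$, then $\ell=\bs-s_0$.
\item[(ii)] If $s_0=0$ and one of $h,\tilde h$ dominates the other near $0$, then $\ell\ge\bs$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{f2}, the quotient in the definition of $\ell$ equals
\begin{equation}\label{quot}
(1+o(1))\,e^{2(j-1)\bs}\,|\Delta b_j(\bs)|/B_{j-1}.
\end{equation}

(i) By \eqref{rec}, $b_j=\tilde b_j$ on $[0,s_0]$ for every $j$. Apply Proposition~\ref{prop:freeze} with $\eps=s_0$ to both $h$ and $\tilde h$. It gives $B_j\sim b_j(s_0)\sim\tilde B_j$. Together with \eqref{Sigma1}, it also gives, uniformly on $[s_0,\bs]$,
\[
\frac{b_j'(s)}{b_{j-1}(s_0)}=\big[h+2\alpha(j-\nu)(j-1)H\big]e^{-2(j-1)s}+O\big(e^{-4js_0+o(j)}\big).
\]
The analogous formula holds for $\tilde b_j'$, with the same denominator. We subtract, integrate over $[s_0,\bs]$, and integrate the term with $\Delta H$ by parts. As $\Delta H(s_0)=0$,
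\begin{align*}
\frac{\Delta b_j(\bs)}{b_{j-1}(s_0)}&=\big(1+\alpha(j-\nu)\big)\int_{s_0}^{\bs}\Delta h(s)\,e^{-2(j-1)s}\,ds\\
&\qquad-\alpha(j-\nu)\Delta H(\bs)\,e^{-2(j-1)\bs}+O\big(e^{-4js_0+o(j)}\big).
\end{align*}
By Lemma~\ref{lem:moments}, the first term has $\limsup\frac1j\log|\cdot|=-2s_0$. The other two decay at strictly faster exponential rates, because $0<s_0<\bs$. Now \eqref{quot} gives $\ell=\bs-s_0$.

(ii) By \eqref{quot}, it suffices to show that
\begin{equation}\label{sym}
\liminf_{j\to\infty}\frac1j\log\frac{|\Delta b_j(\bs)|}{\max\{B_{j-1},\tilde B_{j-1}\}}\ge0 .
\end{equation}
This claim is symmetric, so assume $\tilde h\ge h$ near $0$, and take $s_*$ from Lemma~\ref{lem:short} for this pair. Since $b_j(s_*)\le\tilde b_j(s_*)$, \eqref{f2} gives $B_j\le2\tilde B_j$ for large $j$. Fix $\eps\in(0,s_*)$. As $s_0=0$, there is $\eps'\in(0,\eps)$ with $m:=\int_{\eps'}^\eps\Delta h\,ds>0$. By Lemma~\ref{lem:short}(ii) and \eqref{f2}, for large $j$,
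\[
\Delta b_j(s_*)\ge\int_{\eps'}^\eps\Delta h\,e^{-2(j-1)s}\,\tilde b_{j-1}\,ds\ge\frac m2e^{-2j\eps}\tilde B_{j-1}.
\]
By \eqref{f1}, both $b_j$ and $\tilde b_j$ change on $[s_*,\bs]$ by at most $\tilde B_{j-1}e^{-2js_*+o(j)}$. Hence $\Delta b_j(\bs)\ge\frac m4e^{-2j\eps}\tilde B_{j-1}$ for large $j$. Since $\eps$ is arbitrary, \eqref{sym} follows.
\end{proof}

\section{The Main Result}\label{sec:main}

Given a profile, take $h$ from \eqref{h} and $u$ from Theorem~\ref{thm:u}, and define $M_2$, $M_1$, and $\pi$ by \eqref{M2}--\eqref{pi}. By Theorem~\ref{thm:u}(i), $\pi$ lies between the two Merton ratios $\mu/(\sigma^2\gamma_2)$ and $\mu/(\sigma^2\gamma_1)$. We first confirm, by the usual martingale argument, that $\pi$ is the rule the investor follows.

\begin{proposition}\label{prop:verify}
For each $x>0$, the feedback strategy
\[
\zeta^*_t:=\pi(t,X^*_t)1_{\{t<\theta\}}+\frac\mu{\sigma^2\gamma_2}1_{\{t\ge\theta\}},
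\]
where $X^*$ is the wealth it generates, is optimal for $v(0,x,1)$. It is the only optimal strategy, up to $dt\otimes\P$-null sets.
\end{proposition}

\begin{proof}
The feedback is bounded and locally Lipschitz in wealth. Hence $X^*$ is well defined and positive, and $\sup_{t\le T}(X^*_t)^k$ is integrable for every $k\in\R$. Put $Y_t:=M_{I_t}(t,X^*_t)$, so that $Y_T=U_x(X^*_T,I_T)$. Let $Z_t:=1_{\{\theta\le t\}}-\int_0^{t\wedge\theta}\lambda(r)\,dr$, which is a martingale. It\^o's formula and \eqref{M} give
\[
dY_t=-\frac\mu\sigma Y_t\,dW_t+(M_2-M_1)(t,X^*_t)\,dZ_t .
\]
Therefore $X^\zeta Y$ is a positive local martingale, and so a supermartingale, for every admissible $\zeta$. By Theorem~\ref{thm:u}(i), $M_i(t,x)\le C(x^{-\gamma_1}+x^{-\gamma_2})$, so $X^*Y$ is a martingale. By concavity,
\[
\E\big[U(X^\zeta_T,I_T)\big]\le\E\big[U(X^*_T,I_T)\big]+\E\big[Y_T(X^\zeta_T-X^*_T)\big]\le\E\big[U(X^*_T,I_T)\big].
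\]
If $\zeta$ is optimal, strict concavity forces $X^\zeta_T=X^*_T$. The supermartingale $(X^\zeta-X^*)Y$ then vanishes at both $0$ and $T$, hence identically, and so $\zeta=\zeta^*$.
\end{proof}

By Theorem~\ref{thm:u}(iii), today's rule has the asymptotic expansion
\begin{equation}\label{kappa}
\frac\mu{\sigma^2\pi(0,x)}\sim\gamma_1+\sum_{j\ge1}(-1)^{j-1}\kappa_jx^{-j\delta}\quad\text{as }x\to\infty,\qquad
\kappa_j:=\delta j\,e^{-j(\nu-1)\bs}a_j(\bs).
\end{equation}

\begin{proposition}\label{prop:formulas}
The function $\pi(0,\cdot)$ is real analytic on $(0,\infty)$, and has limits $\underline\pi$ at $0$ and $\overline\pi$ at $\infty$. They satisfy
\begin{equation}\label{recover}
\gamma_2-\gamma_1=-\lim_{x\to\infty}\frac{\log(\overline\pi-\pi(0,x))}{\log x},\qquad
\frac{\gamma_2}{\gamma_1}=\frac{\overline\pi}{\underline\pi},\qquad \mu=\sigma^2\gamma_1\overline\pi .
\end{equation}
Moreover, $\kappa_j>0$ for large $j$, and
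\begin{equation}\label{recoverT}
T=\frac1c\lim_{j\to\infty}\frac{\log\kappa_j}{j^2},\qquad\text{where } c=\frac{\mu^2}{2\sigma^2}\Big(\frac{\gamma_2}{\gamma_1}-1\Big)^2 .
\end{equation}
In particular, the series in \eqref{kappa} diverges for every $x>0$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:u}(ii) and (iii) give analyticity, $\underline\pi=\mu/(\sigma^2\gamma_2)$, and $\overline\pi=\mu/(\sigma^2\gamma_1)$. Since $a_1(\bs)=H(\bs)>0$, we have $\kappa_1>0$. So $\overline\pi-\pi(0,x)$ is asymptotic to a positive multiple of $x^{-\delta}$, and \eqref{recover} follows. The rest follows from Proposition~\ref{prop:freeze} and $\bs=cT$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider two profiles $(\mu,\gamma_1,\gamma_2,T,\lambda)$ and $(\tilde\mu,\tilde\gamma_1,\tilde\gamma_2,\tilde T,\tilde\lambda)$ as in Definition~\ref{def:profile}, with optimal pre-event rules $\pi$ and $\tilde\pi$.
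\begin{itemize}
\item[(i)] Suppose that $\pi(0,\cdot)=\tilde\pi(0,\cdot)$ on a set with an accumulation point in $(0,\infty)$. Then
\[
(\mu,\gamma_1,\gamma_2,T)=(\tilde\mu,\tilde\gamma_1,\tilde\gamma_2,\tilde T).
\]
If, in addition, $\lambda$ and $\tilde\lambda$ are ordered near $T$ (for instance, if both are analytic at $T$), then $\lambda=\tilde\lambda$ on $[0,T]$.
\item[(ii)] Suppose that the profiles differ only in their hazard curves, and that these agree near $T$. Let $t^*\in(0,T)$ be the last date at which they differ, that is, the least $t$ with $\lambda=\tilde\lambda$ a.e.\ on $[t,T]$. Then
\begin{equation}\label{tstar}
t^*=\frac1{2c}\limsup_{j\to\infty}\frac1j\log\frac{|\tilde\kappa_j-\kappa_j|}{\kappa_{j-1}} .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) By analyticity, $\pi(0,\cdot)=\tilde\pi(0,\cdot)$ on $(0,\infty)$. By \eqref{recover}, the profiles share $\gamma_1$, $\gamma_2$, and $\mu$, and hence $\delta$, $\alpha$, $\nu$, and $c$. The coefficients of an asymptotic expansion are unique, so $\kappa_j=\tilde\kappa_j$ for all $j$. Then \eqref{recoverT} gives $T=\tilde T$, and \eqref{kappa} gives $a_j(\bs)=\tilde a_j(\bs)$ for all $j$.

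If $\lambda$ and $\tilde\lambda$ are ordered near $T$, then $\Lambda$ and $\tilde\Lambda$ are ordered in the same way. By \eqref{h}, one of $h,\tilde h$ dominates the other near $0$. If $h\ne\tilde h$, one of the two cases of Theorem~\ref{thm:local} applies and gives $\ell>-\infty$. This contradicts the equality of all coefficients. Hence $h=\tilde h$, and $\lambda=\tilde\lambda$ by \eqref{h to lambda}.

(ii) By \eqref{h} and \eqref{h to lambda}, $\lambda=\tilde\lambda$ on $[t,T]$ if and only if $h=\tilde h$ on $[0,c(T-t)]$. So Theorem~\ref{thm:local}(i) applies with $s_0=c(T-t^*)$, and gives $\ell=ct^*$. By \eqref{kappa}, replacing $a_j(\bs)$ with $\kappa_j$ multiplies the quotient in $\ell$ by $\frac j{j-1}e^{-(\nu-1)\bs}$, which does not affect the limit.
\end{proof}

The observer need not see several wealth levels. In the spirit of Dybvig and Rogers \cite{DR}, the fluctuations of one investor's wealth supply the required variation.

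\begin{corollary}\label{cor:path}
Let two investors with profiles as in Definition~\ref{def:profile} start from the same wealth $x$ and trade the same stock optimally. Suppose that, with positive probability, their pre-event wealth processes agree on some initial time interval of positive length. Then $\pi(0,\cdot)=\tilde\pi(0,\cdot)$, so the conclusions of Theorem~\ref{thm:main}(i) hold.
\end{corollary}

\begin{proof}
The two drifts give equivalent laws of $S$ on bounded time intervals, so we may work under either one. Let $X$ and $\tilde X$ be the wealth processes generated by $\pi$ and $\tilde\pi$. There is a deterministic $\eps>0$ such that both hazard curves are Lipschitz on $[0,\eps]$ and the event $G:=\{X=\tilde X\text{ on }[0,\eps]\}$ has positive probability. By Theorem~\ref{thm:u} and \eqref{PDE}, each $F_k:=\partial_x^k(\pi-\tilde\pi)$ is $C^{1,2}$ on $[0,\eps]\times(0,\infty)$.

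The following statements hold a.s.\ on $G$, for $t\le\eps$. The quadratic variation of $X-\tilde X$ vanishes, so $F_0(t,X_t)=0$. If the semimartingale $F_k(t,X_t)$ vanishes, then so does its quadratic variation $\int_0^t(\sigma X_r)^2(\pi F_{k+1})^2(r,X_r)\,dr$. As $\pi>0$, this gives $F_{k+1}(t,X_t)=0$. Taking $t=0$, we obtain $F_k(0,x)=0$ for all $k$, and analyticity completes the proof.
\end{proof}

\begin{remark}\label{rem:linear}
The timing is lost in the two neighboring models that duality does linearize. Let $P:=\P(\theta\le T)$. An investor who learns only at $T$ whether the event has occurred maximizes the fixed utility $(1-P)U(\cdot,1)+PU(\cdot,2)$. An investor who can insure the event at actuarially fair prices faces a complete market. Her initial wealth, as a function of the Lagrange multiplier $y$, is
\[
\mathcal X(y)=(1-P)\mathcal X_1(y)+P\mathcal X_2(y),
\]
where $\mathcal X_i$ is the corresponding function for Merton's problem with utility $U(\cdot,i)$. Her initial stock holding is $-\mu y\mathcal X'(y)/\sigma^2$. In both models, today's rule depends on $\lambda$ only through $P$.
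\end{remark}

\begin{remark}
The normalization in \eqref{v} fixes the relative weight of the two utilities. Multiplying $U(\cdot,2)$ by an unknown $\omega>0$ multiplies $M_2$ and $h$ by $\omega$. The proof of Theorem~\ref{thm:main} still identifies $\mu$, $\gamma_1$, $\gamma_2$, and $T$. Among hazard curves analytic at $T$, it also identifies $\omega\lambda e^\Lambda$, which is a constant multiple of the density of $\theta$ on $[0,T]$. Within that class, the law of $\theta$ given $\{\theta\le T\}$ is therefore identified without knowledge of $\omega$.
\end{remark}

\appendix
\section{Construction of a Solution to \eqref{PDE}}\label{app}

We use the maximum principle and the following standard facts from \cite{LSU}. H\"older spaces are understood with global norms, and $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Let $\phi$ be smooth, with $\phi'>0$ and $\phi''$ compactly supported. Let $f$ be globally Lipschitz, with $f(\cdot,\cdot,0,0)$ bounded. Then the Cauchy problem for $u_s=(\phi(u_z))_z+f(s,z,u,u_z)$ with data in $C^{2+\beta}$ has a solution in $C^{1+\beta/2,2+\beta}$ \cite[Theorem V.8.1]{LSU}.
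\item[(b)] Bounded solutions of linear uniformly parabolic equations in divergence form, with bounded coefficients and source, satisfy local H\"older estimates. These hold up to the initial time for H\"older data \cite[Theorem III.10.1]{LSU}.
\item[(c)] Linear uniformly parabolic operators with coefficients in $C^{\beta/2,\beta}$ satisfy local Schauder estimates, up to the initial time for data in $C^{2+\beta}$. On a strip, such an operator is an isomorphism from the functions in $C^{1+\beta/2,2+\beta}$ with zero initial value onto $C^{\beta/2,\beta}$ \cite[Theorems IV.10.1 and IV.5.1]{LSU}.
\end{itemize}
We apply (a) and (c) successively on the finitely many intervals on which $h$ is Lipschitz.

\subsection{A regularized equation}

Extend $\phi$ from $[-1,0]$ to a function as in (a). For $\eps\in(0,1]$, replace $e^{-z}$ in \eqref{PDE} by $\chi(z):=1/(\eps+e^z)$. Modify $e^{-u}$ for $u<-1$ so that it is positive and bounded with all its derivatives. By (a), the resulting problem has a solution $u=u^\eps$, and by (c) all its $z$-derivatives are bounded. In the estimates below, constants are independent of $\eps$.

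Since $\phi(0)=0$, the equation is linear and uniformly parabolic in $u$, with bounded coefficients and a source between $0$ and $Ce^{-z}$. Comparison with $0$ and $Ce^{Cs-z}$ gives
\begin{equation}\label{A1}
0\le u\le Ce^{-z}.
\end{equation}
Put $n:=u+\log(\eps+e^z)$ and $K:=he^{-n}\ge0$. The derivative $p:=u_z$ solves
\begin{equation}\label{Ap}
p_s=\big(\phi'(p)p_z\big)_z+\big(\nu\phi'(p)-\nu+1\big)p_z-K\,(p+e^z\chi),\qquad p(0,\cdot)=0 .
\end{equation}
As $0<e^z\chi<1$, the maximum principle gives
\begin{equation}\label{A2}
-1\le u_z\le0 .
\end{equation}
Thus the modifications of $\phi$ and $e^{-u}$ are inactive.

Next, $|n_{zz}-u_{zz}|\le1$, so $n_s\ge\phi'(p)n_{zz}-C+he^{-n}$. The function $\log(\eps+H(s))-Cs$ satisfies the reverse inequality and lies below $n$ at $s=0$. Hence
\begin{equation}\label{A3}
n(s,z)\ge\log H(s)-Cs .
\end{equation}

\subsection{Passage to the limit}

For $r\ge1$, let $\Omega_r$ be the set of $(s,z)\in[0,\bs]\times\R$ with $z\ge-r$ or $s\ge1/r$. Since $n\ge z$ and $H(s)>0$ for $s>0$, \eqref{A3} shows that $e^{-n}$ is bounded on each $\Omega_r$. Applying (b) to \eqref{Ap}, we obtain a H\"older bound for $p$ on each $\Omega_r$.

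Also, $|n_z|\le1$, and $n_s-(\phi(p))_z$ is bounded on each $\Omega_r$. Averaging over a $z$-interval of length $|s-s'|^{1/2}$ gives $|n(s,z)-n(s',z)|\le C_r|s-s'|^{1/2}$ there. So $e^{-n}$ satisfies a H\"older bound as well.

Now apply the local estimates in (c), first to $u$ minus a constant and then to the successive $z$-derivatives of the equation. They bound $\partial_z^ku$ on each $\Omega_r$, for every $k\ge1$. The equation then bounds $\partial_s\partial_z^ku$ on each $\Omega_r$, for every $k\ge0$. By the Arzel\`a--Ascoli theorem, along a sequence $\eps\downarrow0$, the functions $u^\eps$ and all their $z$-derivatives converge locally uniformly. The limit $u$ solves \eqref{PDE}. It inherits these bounds, as well as \eqref{A1}, \eqref{A2}, and \eqref{A3} with $n=u+z$. From now on, $\phi$ is again the function in \eqref{h}.

\subsection{Proof of Theorem~\ref{thm:u}}

Part (i) follows from \eqref{A1} and \eqref{A2}.

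For (ii), \eqref{A3} shows that the nonnegative function $1+u_z(\bs,\cdot)=n_z(\bs,\cdot)$ is integrable on $(-\infty,0]$. Its derivative is bounded, so it tends to $0$ as $z\to-\infty$.

To prove analyticity, we use Angenent's parameter trick \cite{Angenent}. Choose $s_1\in(0,\bs)$ such that $h$ is Lipschitz on $[s_1,\bs]$, and let $Q:=[s_1,\bs]\times\R$. On $Q$, the function $n$ solves an equation $n_s=\mathcal F[n]$ that does not contain $z$ explicitly. For $y\in\R$, the function
\[
\psi_y(s,z):=n\big(s,z+y(s-s_1)\big)-n(s,z)
\]
therefore solves $\mathcal G(\psi_y,y)=0$, where $\mathcal G(\psi,y):=(n+\psi)_s-y(n+\psi)_z-\mathcal F[n+\psi]$.

Let $V$ be the space of $\psi\in C^{1+\beta/2,2+\beta}(Q)$ with $\psi(s_1,\cdot)=0$. By the bounds above and the equation, $e^{-n}$, $n_s$, and all $z$-derivatives of $n$ and $n_s$ are bounded and Lipschitz on $Q$. Hence $\|\psi_y\|_V=O(|y|)$ as $y\to0$. The map $\mathcal G$ is built by sums and products from these functions, $h$, $y$, derivatives of $\psi$, $e^{-\psi}$, and $(1-\alpha u_z-\alpha\psi_z)^{-1}$. It is thus real analytic from a neighborhood of $0$ in $V\times\R$ into the Banach algebra $C^{\beta/2,\beta}(Q)$. Its derivative in $\psi$ at $0$ is an isomorphism, by (c). By the analytic implicit function theorem, $y\mapsto\psi_y$ is analytic near $0$. Evaluating at $(\bs,z)$ shows that $n(\bs,\cdot)$ is analytic near every $z$.

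For (iii), let $u^J:=-\sum_{j\le J}a_j(s)(-e^{-z})^j$, and take $z_J$ so large that $|u^J_z|\le1/(2\alpha)$ for $z\ge z_J$. By \eqref{formal}, $u^J$ solves \eqref{PDE} on $[0,\bs]\times[z_J,\infty)$ up to an error $O(e^{-(J+1)z})$. On this half-strip, $E:=u-u^J$ is bounded and vanishes at $s=0$. It solves a linear uniformly parabolic equation with bounded coefficients and a source of size $O(e^{-(J+1)z})$. Comparison with $\pm Ce^{Cs-(J+1)z}$ gives $E=O(e^{-(J+1)z})$. Since $E_{zz}$ is bounded, Taylor's formula with step $e^{-(J+1)z/2}$ gives $E_z=O(e^{-(J+1)z/2})$. Using this with $2J+1$ in place of $J$ proves (iii). \qed

\end{document}
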